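\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amsthm}

\title{MAP- and MLE-Based Teaching\\ with Arbitrary Observations and Arbitrary Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\AN}{\mathrm{AN}}
\newcommand{\MAP}{\mathrm{MAP}}
\newcommand{\MLE}{\mathrm{MLE}}
\newcommand{\prim}{\mathrm{prim}}
\newcommand{\sm}{\setminus}
\newcommand{\eset}{\emptyset}
\newcommand{\ol}{\overline}
\newcommand{\seq}{\subseteq}
\newcommand{\ra}{\rightarrow}
\newcommand{\ve}{\varepsilon}

\DeclareMathOperator{\MAPTD}{MAP\mbox{-}TD}
\DeclareMathOperator{\MLETD}{MLE\mbox{-}TD}
\DeclareMathOperator{\SMN}{SMN}
\DeclareMathOperator{\supp}{supp}

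\begin{document}

\maketitle

\begin{abstract}
Think of a learner who receives a few observations and answers with the concept of highest posterior probability (a \emph{MAP-learner}) or of highest likelihood (an \emph{MLE-learner}). Simon and Telle expressed the number of observations needed to teach such a learner as a saturating matching number. Their central result assumes that the observations are $0,1$-labeled examples and that the prior is either uniform or ours to choose. We remove these assumptions. First, for every consistency relation and each of the four sampling modes, we determine exactly which mappings are teachers for some MAP- or MLE-learner. This yields exact formulas for both teaching dimensions, computable in polynomial time. It also corrects the earlier formulas for sampling with replacement. Second, we show that one additional observation suffices to cope with \emph{any} prescribed prior and to bring the posterior of the target arbitrarily close to $1$. This holds for all binary classes taught by labeled examples, and for general observations under a size condition. In particular, the antichain number of a binary class exceeds its saturating matching number by at most $1$. Third, we show that it is NP-hard to decide whether a given prior makes the additional observation necessary.
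\end{abstract}

\section{Introduction} \label{sec:introduction}

In \emph{machine teaching}, a teacher who knows the target concept in a class $C$ selects a small collection of observations from which a learner can recover it. How small the collection can be depends on what the learner may do. The classical model~\cite{SM1991,GK1995}, recursive teaching~\cite{ZLHZ2011} and no-clash teaching~\cite{KSZ2019} give different answers.

This paper is about the probabilistic model introduced by Ferri, Hern\'andez-Orallo and Telle~\cite{FHT2022} and extended by Simon and Telle~\cite{ST2024}. The learner has a prior on $C$ and, for each concept, a distribution on the observations consistent with it. It regards its input as a random sample, which is ordered ($O$) or unordered ($\ol{O}$), and drawn with ($R$) or without ($\ol{R}$) replacement. The central result of~\cite{ST2024} states that, for binary concepts taught by labeled examples and each sampling mode $(\alpha,\beta) \neq (O,R)$,
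\begin{equation} \label{eq:old}
\MAPTD^{\alpha,\beta}(C) = \SMN(G(C)^{\alpha,\beta})\ \mbox{ and }\
\MLETD^{\alpha,\beta}(C) = \SMN(G(C)^{\alpha,\beta}_{\neq\eset}) \enspace .
\end{equation}
The left-hand sides are the teaching dimensions of optimally parameterized learners. The right-hand sides are the least $d$ such that the concepts can be matched to distinct consistent samples (resp.~non-empty samples) of size at most $d$. For the mode $(\ol{O},R)$, these identities are asserted in~\cite[Theorem~4.2]{ST2024} for all consistency relations.\footnote{Our theorem numbers for~\cite{ST2024}, and our comments on its proofs, refer to the arXiv version.}

Later work has studied the combinatorics of such matchings: greedy matchings~\cite{S2024}, classes with the fewest realizable samples~\cite{HKST2024}, and a hierarchy of related parameters~\cite{ST2025}. Closest to the second half of our paper is~\cite[Theorem~6.1]{ST2025}. It shows that, for the powerset of a sufficiently large domain, the antichain number of Mansouri et al.~\cite{MSSZ2022} exceeds the saturating matching number by at most $1$.

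To our knowledge, two limitations of~(\ref{eq:old}) have remained. For sampling without replacement, it does not cover positive examples, multiclass labels, or partial or probabilistic concepts. Moreover, the learners behind it have uniform or almost uniform priors, and the target may win by a tiny margin. So~(\ref{eq:old}) gives no upper bound when the prior is dictated by the application, or when the learner is supposed to be confident. We prove the following.
\begin{enumerate}
\item
For an arbitrary consistency relation and every sampling mode:
\begin{enumerate}
\item
We characterize \emph{all} teachers, optimal or not. Apart from two obvious restrictions, they are the matchings in which no pair of concepts has one explicit kind of conflict. See Section~\ref{sec:teachers}.
\item
We determine $\MAPTD$ and $\MLETD$ exactly. If distinct concepts are consistent with distinct sets of observations, the first identity in~(\ref{eq:old}) holds whenever a teacher exists at all, and so does the second for sampling without replacement. In general, certain edges have to be removed from the graph. See Section~\ref{sec:smn}.
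\item
For sampling with replacement, the proof in~\cite{ST2024} overlooks proportional multisets. The MAP-identity survives, with one degenerate exception, but needs a new argument. The MLE-identity fails even for labeled examples, and we give the correct one. See Theorem~\ref{th:exact} and Example~\ref{ex:primitive}.
\end{enumerate}
\item
Let $d = \MAPTD^{\alpha,\beta}(C)$. For binary concepts and labeled examples, the teaching dimension under any prescribed prior $\pi$ satisfies
\begin{equation} \label{eq:new}
d \le \MAPTD^{\alpha,\beta}(C,\pi) \le d+1 \enspace .
\end{equation}
One teacher serves all priors and, with suitable likelihoods, gives the target a posterior arbitrarily close to $1$. The same is true for every consistency relation in which each concept is consistent with at least $3d+2$ observations. As a by-product, the bound on the antichain number from~\cite{ST2025} extends from large powersets to all binary classes. See Section~\ref{sec:priors}.
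\item
$\MAPTD$ and $\MLETD$ can be computed in polynomial time for every consistency relation, whereas deciding between the two values in~(\ref{eq:new}) is NP-hard. Thus, unless $\mathrm{P}=\mathrm{NP}$, no efficiently computable parameter can turn~(\ref{eq:new}) into an identity. See Section~\ref{sec:computation}.
\end{enumerate}

\section{Definitions and Notations} \label{sec:definitions}

The model is that of~\cite{ST2024}. We recall it after some general conventions.

\paragraph{Mappings and Matchings.}
The \emph{order} of a mapping $M$ from concepts to samples is $\max_c |M(c)|$. Let $H$ be a bipartite graph with the concepts of $C$ on one side and samples on the other. By a \emph{matching in $H$} we always mean a $C$-saturating one, viewed as an injective mapping on $C$. The \emph{saturating matching number} $\SMN(H)$ is the least order of a matching in $H$. A minimum over the empty set is $\infty$. By Hall's theorem, a matching exists iff every $C' \seq C$ has at least $|C'|$ neighbors.

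\paragraph{Gibbs' Inequality.}
If $p \neq q$ are distributions on a finite set, then, with $\ln 0 = -\infty$,
\[
\sum_{z \in \supp p} p(z)\ln q(z) < \sum_{z \in \supp p} p(z)\ln p(z) \enspace .
\]

\subsection{Concepts and Observations}

We are given a finite \emph{concept class} $C$ with $|C| \ge 2$, a finite set $Z$ of \emph{observations} and a \emph{consistency relation} $\models$ between them. Put
\[
Z_c = \{z \in Z: c \models z\}\ \mbox{ and }\ m = \min_{c \in C}|Z_c| \enspace .
\]
We assume $m \ge 1$, since otherwise there is no learner. A concept $c$ is \emph{tight} if $|Z_c| = m$. Distinct concepts $c,c'$ are \emph{twins} if $Z_c = Z_{c'}$.

\begin{example}[Labeled Examples] \label{ex:labeled}
Let $C \seq 2^X$ and $Z = X \times \{0,1\}$, where $c \models (x,1)$ iff $x \in c$, and $c \models (x,0)$ iff $x \notin c$. Here $m = |X|$, all concepts are tight and there are no twins.
\end{example}

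\begin{example}[Other Observations] \label{ex:other}
With more than two labels, all concepts are still tight and there are no twins. With positive examples ($Z_c = c$), or with labeled examples of partial functions, there are no twins but $|Z_c|$ varies. Probabilistic concepts that give positive probability to the same labeled examples are twins.
\end{example}

\subsection{Sampling Modes}

A \emph{sample} is a sequence over $Z$ in mode $(O,R)$, a multiset in mode $(\ol{O},R)$, a repetition-free sequence in mode $(O,\ol{R})$, and a set in mode $(\ol{O},\ol{R})$. The size $|A|$ counts repetitions, and $\eset$ is the empty sample. We write $c \models A$ if all entries of $A$ lie in $Z_c$. For a multiset $A$, let $A(z)$ be the multiplicity of $z$. The \emph{frequency vector} of $A \neq \eset$ is the distribution $z \mapsto A(z)/|A|$. We call $A \neq \eset$ \emph{primitive} if its multiplicities have greatest common divisor $1$.

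Let $q$ be a distribution on $Z$. With replacement, the entries are drawn independently. A multiset $A$ then has probability
\begin{equation} \label{eq:multinomial}
\frac{|A|!}{\prod_z A(z)!} \cdot \prod_{z:\, A(z)>0} q(z)^{A(z)} \enspace ,
\end{equation}
and for a sequence the first factor is omitted. Without replacement, the elements of $\supp q$ are drawn one after the other, each remaining element being chosen with probability proportional to its $q$-value. Let $|A| \le |\supp q|$. The probability of a sequence $A$ is the probability that this process starts with $A$. The probability of a set $A$ is the probability that the first $|A|$ draws form $A$. In every mode, $\eset$ has probability $1$.

\subsection{Learners and Teachers}

\begin{definition}[Learner and Teacher] \label{def:teacher}
A \emph{MAP-learner} consists of a strictly positive distribution $\pi$ on $C$, the \emph{prior}, and of distributions $q_c$ with $\supp q_c \seq Z_c$, the \emph{likelihoods}. It is an \emph{MLE-learner} if $\pi$ is uniform. Fix a mode $(\alpha,\beta)$ and let $P(A|c)$ be the probability of the sample $A$ under $q_c$. A mapping $T$ from concepts to samples is a \emph{teacher} for the learner if the following hold:
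\begin{itemize}
\item[(T1)] If $\beta = \ol{R}$, then the order of $T$ is at most $\min_c |\supp q_c|$.
\item[(T2)] $\pi(c) \cdot P(T(c)|c) > \pi(c') \cdot P(T(c)|c')$ for every target $c$ and every rival $c' \neq c$.
\end{itemize}
\end{definition}

Since (T2) is invariant under scaling of $\pi$, we often specify priors by unnormalized weights. We call $\pi(c) \cdot P(A|c)$ the \emph{score} of $c$ on $A$.

\begin{definition}[Teaching Dimensions]
$\MAPTD^{\alpha,\beta}(C,\pi)$ is the least order of a teacher for a learner with prior $\pi$. Its minimum over $\pi$ is $\MAPTD^{\alpha,\beta}(C)$, and its value at the uniform prior is $\MLETD^{\alpha,\beta}(C)$.
\end{definition}

The first factor in~(\ref{eq:multinomial}) does not depend on $q$. Hence, as noted in~\cite{ST2024}, the modes $(O,R)$ and $(\ol{O},R)$ have the same posteriors and the same teaching dimensions. \emph{From now on we let $(\ol{O},R)$ stand for both and assume $(\alpha,\beta) \neq (O,R)$.}

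The bipartite graph $G(C)^{\alpha,\beta}$ joins each concept to the samples it is consistent with. Deleting the vertex $\eset$ gives $G(C)^{\alpha,\beta}_{\neq\eset}$. When the mode is clear, we write $G$ and $G_{\neq\eset}$.

\begin{remark} \label{rem:obvious}
By (T2), a teacher $T$ is injective and satisfies $P(T(c)|c)>0$, so it is a matching in $G$. A teacher for an MLE-learner avoids $\eset$, on which all concepts tie. If $\beta = \ol{R}$, then (T1) implies that the order of $T$ is at most $m$.
\end{remark}

\section{A Characterization of Teachers} \label{sec:teachers}

Beyond Remark~\ref{rem:obvious}, all obstacles to teaching turn out to involve just two concepts.

\begin{definition}[Conflicts and Admissible Matchings] \label{def:conflict}
Let $M$ be a matching in $G$. An ordered pair $(c,c')$ of distinct concepts is a \emph{conflict} under the following conditions.
\begin{center}
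\begin{tabular}{|c||p{6.2cm}|p{5.6cm}|}
\hline
mode & MAP-conflict & MLE-conflict \\
\hline\hline
$(\ol{O},R)$ & $|Z_c|=1$, $c \models M(c')$ and $|M(c)| < |M(c')|$
 & $M(c)$ and $M(c')$ are non-empty and have the same frequency vector \\
\hline
$(O,\ol{R})$ & $M(c')$ is an ordering of $Z_c$, and $M(c)$ is $M(c')$ without its last entry
 & same as MAP-conflict \\
\hline
$(\ol{O},\ol{R})$ & $M(c') = Z_c$ and $M(c) = \eset$ & $M(c') = Z_c$ \\
\hline
\end{tabular}
\end{center}
$M$ is \emph{MAP-admissible} if it has no MAP-conflict. It is \emph{MLE-admissible} if it has no MLE-conflict and avoids $\eset$. If $\beta = \ol{R}$, both notions require in addition that the order of $M$ is at most $m$.
\end{definition}

\noindent
The goal of this section is the following result.

\begin{theorem} \label{th:teachers}
For every triple $(C,Z,\models)$ and every sampling mode, a mapping is a teacher for some MAP-learner (resp.~MLE-learner) if and only if it is a MAP-admissible (resp.~MLE-admissible) matching.
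\end{theorem}

The theorem follows from the next four lemmas. The first proves necessity, and the others prove sufficiency, one mode at a time.

\begin{lemma}
A teacher $M$ for a MAP-learner (resp.~MLE-learner) is MAP-admissible (resp.~MLE-admissible).
\end{lemma}

\begin{proof}
By Remark~\ref{rem:obvious}, we only have to exclude conflicts. If $\beta = \ol{R}$ and $(c,c')$ is a conflict, then $|M(c')| = |Z_c|$, so (T1) forces $\supp q_c = Z_c$. We claim that every MAP-conflict satisfies
\begin{equation} \label{eq:forced}
P(M(c')|c) = P(M(c)|c)\ \mbox{ and }\ P(M(c)|c') \ge P(M(c')|c') \enspace .
\end{equation}
In mode $(\ol{O},R)$, both samples consist of copies of the only element $z$ of $Z_c$. Both have probability $1$ under $c$, and the inequality reads $q_{c'}(z)^{|M(c)|} \ge q_{c'}(z)^{|M(c')|}$. In mode $(O,\ol{R})$, the last entry of $M(c')$ is forced under $c$, and a prefix is at least as likely as the whole sequence. In mode $(\ol{O},\ol{R})$, we have $P(Z_c|c) = P(\eset|c) = P(\eset|c') = 1$. This proves~(\ref{eq:forced}). Together with (T2), it gives the contradiction
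\[
\pi(c)P(M(c)|c) > \pi(c')P(M(c)|c') \ge \pi(c')P(M(c')|c') > \pi(c)P(M(c')|c) = \pi(c)P(M(c)|c) \enspace .
\]
Two kinds of MLE-conflict remain. In mode $(\ol{O},R)$, formula~(\ref{eq:multinomial}) shows that multisets with the same frequency vector have the same likelihood maximizers, so they cannot teach different concepts. In mode $(\ol{O},\ol{R})$, we have $P(Z_c|c) = 1$, so $c'$ is not the unique likelihood maximizer on $Z_c$.
\end{proof}

Stage~1 of the next proof uses the empirical frequencies, as does the proof of~\cite[Theorem~4.2]{ST2024}. That proof assumes that distinct multisets with the same elements have distinct frequency vectors, which fails for $\{z\}$ and $\{z,z\}$. Stage~2 deals with such ties.

\begin{lemma}
In mode $(\ol{O},R)$, every MAP-admissible (resp.~MLE-admissible) matching $M$ is a teacher for some MAP-learner (resp.~MLE-learner).
\end{lemma}

\begin{proof}
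Let $C^+ = \{c: M(c) \neq \eset\}$. For $c \in C^+$, let $p_c$ be the frequency vector of $M(c)$ and let $k_c = |M(c)|$. If $M$ is MLE-admissible, then $C^+ = C$ and the $p_c$ are pairwise distinct. By Gibbs' inequality, the choice $q_c = p_c$ works. Suppose now that $M$ is MAP-admissible.

\emph{Stage 1.}
There is at most one concept $c_0$ with $M(c_0) = \eset$. If it exists, choose a distribution $p_{c_0}$ on $Z_{c_0}$ that differs from all $p_c$ with $c \in C^+$. If $|Z_{c_0}| \ge 2$, there are infinitely many candidates. If $|Z_{c_0}| = 1$, the only candidate works, because $p_c = p_{c_0}$ would make $(c_0,c)$ a conflict. Set $q_c = p_c$ for all $c$. Give prior weight $1$ to the concepts in $C^+$ and weight $1+\delta$ to $c_0$. Then (T2) holds for the target $c_0$. By Gibbs' inequality, we can fix $\delta>0$ so small that (T2) also holds whenever $c \in C^+$ and $p_{c'} \neq p_c$. These finitely many strict inequalities survive every sufficiently small change of the parameters.

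\emph{Stage 2.}
Consider a non-empty group $D = \{c \in C^+: p_c = p\}$. As $M$ is injective, the sizes $k_c$ with $c \in D$ are distinct. Let $K$ be the largest of them, and put $g(q) = \sum_{z \in \supp p}p(z)\ln q(z)$. For $c \in D$ and small $\ve>0$, we choose a distribution $q_c$ on $Z_c$ and a weight $\pi(c)$ such that
\begin{equation} \label{eq:parabola}
g(q_c) = g(p) - \ve(K-k_c)\ ,\quad \pi(c) = e^{-\ve k_c^2/2}\ \mbox{ and }\ \lim_{\ve \ra 0}q_c = p \enspace .
\end{equation}
If $k_c = K$, take $q_c = p$. If $k_c < K$, then $|Z_c| \ge 2$, since otherwise $c$ would be in conflict with the member of $D$ whose sample has size $K$. Pick a distribution $r \neq p$ on $Z_c$. On $[0,1/2]$, the function $t \mapsto g((1-t)p+tr)$ is continuous and concave with unique maximizer $0$. It is therefore strictly decreasing, and inverting it gives the desired $q_c$.

Let $A$ be a multiset of size $k$ with frequency vector $p$, and let $\mu$ be the first factor in~(\ref{eq:multinomial}). By~(\ref{eq:parabola}), the logarithm of the score of $c \in D$ on $A$ is
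\[
\ln\mu + kg(q_c) - \frac{\ve k_c^2}{2} =
\left(\ln\mu + kg(p) - \ve kK + \frac{\ve k^2}{2}\right) - \frac{\ve}{2}(k-k_c)^2 \enspace .
\]
The term in large parentheses does not depend on $c$. Hence each $c \in D$ beats all other members of $D$ on $M(c)$. We treat all groups in this way. For small $\ve$, the inequalities from Stage~1 remain valid, so (T2) holds for all pairs.
\end{proof}

\begin{lemma} \label{lem:ordered}
In mode $(O,\ol{R})$, every MAP-admissible (resp.~MLE-admissible) matching $M$ is a teacher for some MAP-learner (resp.~MLE-learner).
\end{lemma}

\begin{proof}
Suppose that $M(c) = (a_1,\ldots,a_k)$. For a parameter $0<\eta_c<1$, let $q_c$ be proportional to the weights $\eta_c^{i-1}$ on $a_i$ and $\eta_c^k$ on every other element of $Z_c$. Then $\supp q_c = Z_c$, so (T1) holds. Moreover,
\begin{equation} \label{eq:steep}
P(M(c)|c) \ge (1+|Z|\eta_c)^{-k} \enspace ,
\end{equation}
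which tends to $1$ as $\eta_c \ra 0$.

We fix the parameters in order of decreasing $|M(c)|$. If $M(c)$ is a non-empty proper prefix of $M(c')$, then $q_{c'}$ is already fixed when we reach $c$, and $P(M(c)|c')<1$ because $|\supp q_{c'}| \ge 2$. Choose $\eta_c$ so small that $P(M(c)|c)$ exceeds all these numbers and also exceeds $1/2$.

Let $M(c) \neq \eset$ and $c' \neq c$. We show that $P(M(c)|c) > P(M(c)|c')$. We may assume that $c' \models M(c)$.
\begin{description}
\item[Case 1:] $M(c)$ is a prefix of $M(c')$. \\
The inequality holds by the choice of $\eta_c$.
\item[Case 2:] Neither sequence is a prefix of the other. \\
The sampling process cannot start with both, so $P(M(c)|c') \le 1-P(M(c')|c') < 1/2$.
\item[Case 3:] $M(c')$ is a (possibly empty) prefix of $M(c)$. \\
Then $Z_{c'}$ has an element outside $M(c')$. If it had only one, $(c',c)$ would be a conflict. So there are at least two, and they are equally likely to be drawn after $M(c')$. Hence $P(M(c)|c') \le 1/2$.
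\end{description}
If $M$ avoids $\eset$, the uniform prior therefore satisfies (T2). If $M(c_0) = \eset$, we raise the weight of $c_0$ by a sufficiently small amount.
\end{proof}

The two-level likelihoods and the symmetry argument in the next proof are taken from~\cite[Theorem~5.1]{ST2024}. What has to be added is a prior that handles the samples of size $m$.

\begin{lemma}
In mode $(\ol{O},\ol{R})$, every MAP-admissible (resp.~MLE-admissible) matching $M$ is a teacher for some MAP-learner (resp.~MLE-learner).
\end{lemma}

\begin{proof}
Let $q_c$ be proportional to the weights $1$ on $M(c)$ and $\ve$ on $Z_c \sm M(c)$. Then (T1) holds. Fix $\ve>0$ so small that $P(M(c)|c) > 0.9$ for all $c$. We claim that
\begin{equation} \label{eq:half}
P(A|c) \le 1/2\ \mbox{ whenever $|A| \le m$ and $A \notin \{\eset,M(c),Z_c\}$} \enspace .
\end{equation}
We may assume $A \seq Z_c$. Suppose that $A$ contains some but not all elements of one of the blocks $M(c)$ and $Z_c \sm M(c)$. An exchange within that block gives a different set of the same size and the same probability, so~(\ref{eq:half}) holds. The only other possibility is that $A = Z_c \sm M(c)$ and both blocks are non-empty. Then $A$ requires a first draw outside $M(c)$, which has probability less than $0.1$. This proves the claim.

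If $M$ is MLE-admissible, then~(\ref{eq:half}) gives $P(M(c)|c') \le 1/2$ for all $c' \neq c$, and we are done. If $M$ is MAP-admissible, we use the weights
\[
\pi(c) = \left\{ \begin{array}{ll}
1.5 & \mbox{if $M(c) = \eset$} \\
1.2 & \mbox{if $|M(c)| = m$} \\
1 & \mbox{otherwise}
\end{array} \right. \enspace .
\]
Consider a target $c$ and a rival $c'$. If $M(c) = \eset$, then $c$ wins by its prior. If $M(c) \notin \{\eset,Z_{c'}\}$, then $c$ scores more than $0.9$ and, by~(\ref{eq:half}), $c'$ scores at most $0.75$. Finally, let $M(c) = Z_{c'}$. Then $|M(c)| = m$, so $c$ scores more than $1.08$. The set $M(c')$ is a proper subset of $M(c)$, and it is non-empty because $(c',c)$ is not a conflict. Hence $c'$ scores at most $1$.
\end{proof}

\section{Teaching Dimensions and Saturating Matchings} \label{sec:smn}

We now show that conflicts can be avoided by deleting edges in advance, at no cost in the order.

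\begin{definition}[Pruned Graphs] \label{def:pruned}
In mode $(\ol{O},R)$, let $G_\prim$ be the subgraph of $G$ induced by $C$ and the primitive multisets. For $\beta = \ol{R}$, the graphs $H_\MAP$ and $H_\MLE$ arise from $G$ and $G_{\neq\eset}$, respectively, by deleting all samples of size greater than $m$ and the following edges:
\begin{itemize}
\item in mode $(O,\ol{R})$, for both graphs, the edges between tight concepts and sequences of length $m-1$;
\item in mode $(\ol{O},\ol{R})$, for $H_\MAP$, the edges between tight concepts and $\eset$;
\item in mode $(\ol{O},\ol{R})$, for $H_\MLE$, the edges $(c',Z_c)$ with $c' \neq c$.
\end{itemize}
\end{definition}

\noindent
Our first main result places no restriction on the observations.

\begin{theorem} \label{th:exact}
The following holds for every triple $(C,Z,\models)$.
\begin{enumerate}
\item
For $\alpha \in \{O,\ol{O}\}$,
\begin{eqnarray*}
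\MAPTD^{\alpha,\ol{R}}(C) & = & \left\{ \begin{array}{ll}
\SMN(G) & \mbox{if $\SMN(G) < m$} \\
\SMN(H_\MAP) & \mbox{otherwise}
\end{array} \right. \enspace , \\
\MLETD^{\alpha,\ol{R}}(C) & = & \left\{ \begin{array}{ll}
\SMN(G_{\neq\eset}) & \mbox{if $\SMN(G_{\neq\eset}) < m$} \\
\SMN(H_\MLE) & \mbox{otherwise}
\end{array} \right. \enspace .
\end{eqnarray*}
\item
$\MAPTD^{\ol{O},R}(C) = \SMN(G)$, unless there are twins $c,c'$ with $|Z_c| = 1$, in which case $\MAPTD^{\ol{O},R}(C) = \infty$.
\item
$\MLETD^{\ol{O},R}(C) = \SMN(G_\prim)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:teachers}, each dimension is the least order of an admissible matching.

1. If a matching $M$ of order at most $m$ has a conflict $(c,c')$, then $m \le |Z_c| = |M(c')| \le m$. So $c$ is tight and the order is exactly $m$. Matchings of order less than $m$ are therefore free of conflicts, which gives the first line of each formula.

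In the remaining case, both sides of the claimed identity lie in $\{m,\infty\}$. It suffices to show that an admissible matching exists iff the pruned graph has a matching. By the preceding observation, every conflict uses a deleted edge, so every matching in the pruned graph is admissible. Conversely, let $M$ be admissible.
\begin{itemize}
\item
In mode $(O,\ol{R})$, consider each tight $c$ with $|M(c)| = m-1$ and append the missing element of $Z_c$ to $M(c)$. The new sequences are distinct because their prefixes are. None is in the image of $M$ because $M$ has no conflict. We obtain a matching in the pruned graph.
\item
In mode $(\ol{O},\ol{R})$, an MLE-admissible matching already lies in $H_\MLE$. If $M$ is MAP-admissible and assigns $\eset$ to a tight concept $c$, then $Z_c$ is not in the image of $M$. Assigning $Z_c$ to $c$ instead gives a matching in $H_\MAP$.
\end{itemize}

2. Twins with $Z_c = Z_{c'} = \{z\}$ must receive different numbers of copies of $z$, which creates a conflict. Suppose that there are no such twins, and let $M$ be a matching of order $\SMN(G)$. Process the concepts $c$ with $|Z_c| = 1$ one by one. If $Z_c = \{z\}$ and there is a conflict $(c,c')$, choose $c'$ with $|M(c')|$ maximal and exchange the samples of $c$ and $c'$. This is possible because $z \in Z_{c'}$, and afterwards no conflict has $c$ as its first member. The image of $M$ does not change, and $|Z_{c'}| \ge 2$. So later exchanges do not affect concepts that were processed earlier. We end with an admissible matching of the same order.

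3. Distinct primitive multisets have distinct frequency vectors, so every matching in $G_\prim$ is admissible. Conversely, take an admissible matching and divide the multiplicities in each sample by their greatest common divisor. This gives a matching in $G_\prim$ of no larger order.
\end{proof}

In the absence of twins, the graphs $H_\MAP$ and $H_\MLE$ are not needed. This covers positive examples, multiclass labels and partial concepts.

\begin{corollary} \label{cor:twin-free}
Suppose that $C$ has no twins. Then $\MAPTD^{\alpha,\beta}(C) = \SMN(G)$, unless $\beta = \ol{R}$ and $\SMN(G) > m$, in which case there is no teacher. For $\beta = \ol{R}$, the same holds with $\MLETD$ and $G_{\neq\eset}$ in place of $\MAPTD$ and $G$.
\end{corollary}

\begin{proof}
Among the matchings of least order in $G$ (resp.~$G_{\neq\eset}$), choose $M$ so as to minimize $\sum_c |Z_c| \cdot |M(c)|$. Each conflict $(c,c')$ of a kind relevant here satisfies $Z_c \seq Z_{c'}$, $c \models M(c')$ and $|M(c)| < |M(c')|$. As there are no twins, $|Z_c| < |Z_{c'}|$. Exchanging the two samples would give a matching with the same image and a smaller sum. So $M$ has no conflict, and Theorem~\ref{th:teachers} applies.
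\end{proof}

For labeled examples with any number of labels, $c \mapsto Z_c$ is a matching of order $m$, so the exception in the corollary does not occur. Two examples show that pruning cannot be avoided in general.

\begin{example} \label{ex:primitive}
Consider labeled examples with $|X| = 10$ in mode $(\ol{O},R)$. There are $20+20+180 = 220$ non-empty multisets of size at most $2$ that are consistent with some subset of $X$. Each is consistent with at least $2^8 = 256$ subsets. So we can greedily select $220$ distinct concepts, one consistent with each multiset. The resulting class has $\SMN(G_{\neq\eset}) = 2$. Only $200$ of these multisets are primitive, so $\MLETD^{\ol{O},R}(C) \ge 3$. Thus the second identity in~(\ref{eq:old}) fails in this mode.
\end{example}

\begin{example} \label{ex:twins}
Let $\beta = \ol{R}$, $|Z| = m \ge 2$ and $Z_c = Z$ for all $c$. Let $N$ be the number of samples of size less than $m$. In both modes, $C$ has $N$ neighbors in $H_\MAP$ and $N-1$ neighbors in $H_\MLE$. (There are equally many repetition-free sequences of lengths $m-1$ and $m$.) If $|C| = N+1$, then $\SMN(G) = m$ but $\MAPTD^{\alpha,\ol{R}}(C) = \infty$. If $|C| = N$, then $\MAPTD^{\alpha,\ol{R}}(C) = m-1$ and $\SMN(G_{\neq\eset}) = m$, but $\MLETD^{\alpha,\ol{R}}(C) = \infty$.
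\end{example}

\section{On Learners with a Prescribed Prior} \label{sec:priors}

The constructions in Section~\ref{sec:teachers} depend on a careful choice of the prior. In this section, we ask for teachers whose evidence can outweigh any prior.

\begin{definition}[Decisive Mapping]
A mapping $T$ from concepts to samples is \emph{decisive} if, for every $K>0$, there are likelihoods $(q_c)_{c \in C}$ that satisfy (T1) and
\[
P(T(c)|c) > K \cdot P(T(c)|c')\ \mbox{ for all } c \neq c' \enspace .
\]
\end{definition}

With these likelihoods and any prior $\pi$, the posterior of $c$ given $T(c)$ exceeds $\pi(c)/(\pi(c)+1/K)$. This tends to $1$ as $K$ grows. In particular, $T$ is a teacher for some learner with prior $\pi$. Our second main result says that decisiveness costs at most one observation.

\begin{theorem} \label{th:decisive}
Let $d = \SMN(G(C)^{\alpha,\beta})$. Suppose that $(C,Z,\models)$ is as in Example~\ref{ex:labeled}, or that it is an arbitrary triple with
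\begin{equation} \label{eq:size}
m \ge \left\{ \begin{array}{ll}
d+2 & \mbox{in mode $(O,\ol{R})$} \\
2d+2 & \mbox{in mode $(\ol{O},R)$} \\
3d+2 & \mbox{in mode $(\ol{O},\ol{R})$}
\end{array} \right. \enspace .
\end{equation}
Then there is a decisive mapping of order at most $d+1$, and every prior $\pi$ satisfies
\[
d = \MAPTD^{\alpha,\beta}(C) \le \MAPTD^{\alpha,\beta}(C,\pi) \le d+1 \enspace .
\]
\end{theorem}

By Example~\ref{ex:twins}, general triples need some size condition, and the one for mode $(O,\ol{R})$ is best possible. In Section~\ref{subsec:standard}, we single out samples on which every matching is decisive. In Section~\ref{subsec:counting}, we show that there are enough of them.

\subsection{Standard Samples} \label{subsec:standard}

Identify $Z$ with $\{1,\ldots,|Z|\}$. In mode $(\ol{O},R)$, a non-empty multiset is \emph{standard} if its largest element occurs exactly once. For $\beta = \ol{R}$, every non-empty sample is \emph{standard}. A matching in $G$ is \emph{$k$-standard} if all its samples are standard and have size exactly $k$.

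\begin{lemma} \label{lem:standard}
Every $k$-standard matching $M$ is decisive.
\end{lemma}

\begin{proof}
In mode $(\ol{O},\ol{R})$, let $q_c$ be uniform on $M(c)$. Then (T1) holds, $P(M(c)|c) = 1$, and $P(M(c)|c') = 0$ for $c' \neq c$.

In mode $(O,\ol{R})$, let $q_c$ be proportional to the weights $\eta^{i-1}$ on the $i$-th entry of $M(c)$ and $0$ elsewhere. Again (T1) holds. As in~(\ref{eq:steep}), $P(M(c)|c) \ra 1$ for $\eta \ra 0$. Since all sequences have length $k$, we get $P(M(c)|c') \le 1-P(M(c')|c') \ra 0$.

Now consider mode $(\ol{O},R)$. For $k=1$, point masses work, so let $k \ge 2$. The idea is to put almost all mass on the largest element of the sample. The other probabilities can then be raised to a high power. Let $t_c$ be the largest element of $M(c)$. Let $B_c$ be the multiset of the other $k-1$ entries, and let $b_c$ be its frequency vector. Define
\[
r_c(z) = \left\{ \begin{array}{ll}
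1 & \mbox{if $z = t_c$} \\
k^{-t_c} \cdot b_c(z) & \mbox{otherwise}
\end{array} \right.
\ \mbox{ and }\
\rho(A|c) = \prod_{z:\, A(z)>0} r_c(z)^{A(z)} \enspace .
\]
For an integer $N \ge 1$, set $q_c(z) = r_c(z)^N$ for $z \neq t_c$ and give the remaining mass to $t_c$. Since $\sum_{z \neq t_c}r_c(z) = k^{-t_c} \le 1/2$, we have $q_c(t_c) \ge 1/2$. The support of $q_c$ consists of the elements of $M(c)$. For $|A| = k$, the second factor in~(\ref{eq:multinomial}) lies between $2^{-k}\rho(A|c)^N$ and $\rho(A|c)^N$. As $N$ can be arbitrarily large, it suffices to prove that $\rho(M(c)|c') < \rho(M(c)|c)$ for $c' \neq c$. The non-zero values of $b_c$ exceed $1/k$, so
\[
\rho(M(c)|c) = k^{-t_c(k-1)} \prod_{z:\, B_c(z)>0} b_c(z)^{B_c(z)} > k^{-(t_c+1)(k-1)} \enspace .
\]
\begin{description}
\item[Case 1:] $t_{c'} < t_c$. \\
Then $r_{c'}(t_c) = 0$, and hence $\rho(M(c)|c') = 0$.
\item[Case 2:] $t_{c'} = t_c$. \\
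Then $B_c$ and $B_{c'}$ are distinct multisets of equal size, so $b_{c'} \neq b_c$. The value $\rho(M(c)|c')$ is obtained from the product above by writing $b_{c'}$ for $b_c$. By Gibbs' inequality, this makes it smaller.
\item[Case 3:] $t_{c'} > t_c$. \\
Then $t_{c'}$ does not occur in $M(c)$, so $\rho(M(c)|c') \le k^{-t_{c'}k} \le k^{-(t_c+1)(k-1)}$. \qedhere
\end{description}
\end{proof}

\subsection{One Additional Observation Suffices} \label{subsec:counting}

Note that $d = \SMN(G) \ge 1$ because $|C| \ge 2$.

\begin{lemma} \label{lem:counting}
If~(\ref{eq:size}) holds, then there is a $(d+1)$-standard matching.
\end{lemma}

\begin{proof}
Fix a non-empty $C' \seq C$, and call a sample \emph{realizable} if some concept in $C'$ is consistent with it. Let $a$ be the number of realizable samples of size at most $d$, and let $b$ be the number of realizable standard samples of size $d+1$. Since $G$ has a matching of order $d$, we know that $|C'| \le a$. By Hall's theorem, it suffices to prove $a \le b$.

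Let $f_i$ be the number of realizable $i$-element subsets of $Z$. Then $f_0 = 1$, and $f_i>0$ for $i \le m$. A realizable $i$-set lies in at least $m-i$ realizable $(i+1)$-sets, and each $(i+1)$-set has $i+1$ subsets of size $i$. Sperner's classical double counting gives
\begin{equation} \label{eq:sperner}
(i+1) f_{i+1} \ge (m-i) f_i \enspace .
\end{equation}
\begin{description}
\item[Mode $(\ol{O},\ol{R})$:]
For $0 \le i \le d$, we have $m-i \ge 2(i+1)$ and thus $f_{i+1} \ge 2f_i$. Hence $a = f_0+\ldots+f_d \le f_{d+1} = b$.
\item[Mode $(O,\ol{R})$:]
There are $s_i = i!f_i$ realizable sequences of length $i$. For $0 \le i \le d$, inequality~(\ref{eq:sperner}) gives $s_{i+1} \ge (m-i)s_i \ge 2s_i$. Hence $a = s_0+\ldots+s_d \le s_{d+1} = b$.
\item[Mode $(\ol{O},R)$:]
A given $i$-set is the set of elements of exactly $\binom{d}{i}$ multisets of size at most $d$. For $i \ge 1$, a given $(i+1)$-set is the set of elements of exactly $\binom{d-1}{i-1}$ standard multisets of size $d+1$. Thus
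\[
a = 1+\sum_{i=1}^{d}\binom{d}{i}f_i\ \mbox{ and }\ b = \sum_{i=1}^{d}\binom{d-1}{i-1}f_{i+1} \enspace .
\]
For $1 \le i \le d$, we have $i+d/i \le d+1$ and therefore $m-i > d+d/i = (i+1)d/i$. Now~(\ref{eq:sperner}) gives $f_{i+1} > (d/i)f_i$, that is, $\binom{d-1}{i-1}f_{i+1} > \binom{d}{i}f_i$. Both sides are integers, so summation yields $b \ge a$. \qedhere
\end{description}
\end{proof}

For labeled examples, we also have to treat the case in which $d$ is large compared with $m$. Here we use the degree argument that Mansouri et al.~\cite{MSSZ2022} applied to the powerset, together with an estimate that is proved in the appendix.

\begin{description}
\item[Fact 1:] If $1 \le k \le n \le 3k-2$, then $\binom{n}{k} \ge 2^{n-k}$.
\end{description}

\begin{lemma} \label{lem:powerset}
In the setting of Example~\ref{ex:labeled}, there is a $k$-standard matching with $k = \lceil (m+2)/3 \rceil$.
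\end{lemma}

\begin{proof}
We have $1 \le k \le m \le 3k-2$. Each concept is consistent with $\binom{m}{k} \ge 2^{m-k}$ sets of size $k$, and each such set is consistent with at most $2^{m-k}$ concepts. Counting edges verifies Hall's condition, so there is a matching into the $k$-sets. A $k$-set is also a standard multiset and, in any order, a standard sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:decisive}]
If~(\ref{eq:size}) holds, Lemma~\ref{lem:counting} provides a $(d+1)$-standard matching. Otherwise, we are in the setting of Example~\ref{ex:labeled} with $m \le 3d+1$, and Lemma~\ref{lem:powerset} provides a $k$-standard matching with $k \le d+1$. By Lemma~\ref{lem:standard}, the matching is decisive. The identity $d = \MAPTD^{\alpha,\beta}(C)$ follows from Theorem~\ref{th:exact} in the first case and from Corollary~\ref{cor:twin-free} in the second.
\end{proof}

The uniform prior gives the inequality $\MLETD \le \MAPTD+1$ of~\cite[Theorem~5.6]{ST2024} as a special case. So that inequality remains true for sampling with replacement, despite Example~\ref{ex:primitive}.

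\subsection{The Antichain Number Revisited}

The \emph{antichain number} $\AN(C)$ of~\cite{MSSZ2022} is the least order of a matching in $G(C)^{\ol{O},\ol{R}}$ in which no sample contains another. It appears in~\cite{ST2024} as an upper bound on $\MLETD$. We can now show that, in mode $(\ol{O},\ol{R})$, this bound is never off by more than $1$.

\begin{corollary}
In the setting of Example~\ref{ex:labeled}, with $d = \SMN(G(C)^{\ol{O},\ol{R}})$, we have
\[
d = \MAPTD^{\ol{O},\ol{R}}(C) \le \MLETD^{\ol{O},\ol{R}}(C) \le \AN(C) \le d+1 \enspace .
\]
Moreover, in this mode there are a mapping of order at most $d+1$ and a single choice of likelihoods that give every target the posterior $1$ under every prior.
\end{corollary}

\begin{proof}
An antichain with at least two members avoids $\eset$, so $\MLETD^{\ol{O},\ol{R}}(C) \le \AN(C)$ by Corollary~\ref{cor:twin-free}. The proof of Theorem~\ref{th:decisive} yields a matching whose sets have a common size $k \le d+1$. These sets form an antichain. Under the likelihoods from the proof of Lemma~\ref{lem:standard}, every rival has score $0$.
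\end{proof}

\section{Computational Considerations} \label{sec:computation}

The input in this section is the $|C| \times |Z|$ matrix of the consistency relation, together with integer prior weights where relevant.

\subsection{Free and Uniform Priors}

\begin{theorem}
For every triple $(C,Z,\models)$ and every mode, $\MAPTD^{\alpha,\beta}(C)$ and $\MLETD^{\alpha,\beta}(C)$ can be computed in polynomial time, together with teachers of these orders when they are finite. Under the assumptions of Theorem~\ref{th:decisive}, the same holds for a decisive mapping of order at most $d+1$.
\end{theorem}

\begin{proof}
We use the observation behind~\cite[Lemma~5.12]{ST2024}. If every concept with more than $|C|$ neighbors keeps only $|C|$ of them, Hall's condition is unaffected. So we can find a matching of order at most $\ell$, or learn that there is none, once we can list for each concept $|C|$ neighbors of size at most $\ell$, or all of them if there are fewer.

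The samples over $Z_c$ of a given size can be enumerated with polynomial delay, and so can the standard ones. This handles $G$, $G_{\neq\eset}$ and $k$-standard matchings. For $H_\MAP$ and $H_\MLE$, we skip the excluded sizes and at most $|C|$ further samples per concept. For $G_\prim$, we list up to $\ell|C|$ non-empty multisets of size at most $\ell$ and divide each by the greatest common divisor of its multiplicities. Each primitive multiset arises at most $\ell$ times, so this gives enough neighbors.

It remains to bound the range of $\ell$. For $\beta = \ol{R}$, only $\ell \le m$ matters. For $\beta = R$, a concept with two distinct observations $z,z'$ has $|C|$ primitive neighbors of size at most $|C|$, namely one copy of $z'$ together with $0,\ldots,|C|-1$ copies of $z$. A concept with $Z_c = \{z\}$ has at least $|C|$ neighbors of size at most $|C|$ in $G$, and its only neighbor in $G_\prim$ is $\{z\}$. By the observation above, it suffices to try $\ell \le |C|$. Finally, the exchanges in part~2 of the proof of Theorem~\ref{th:exact} take polynomial time.
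\end{proof}

\subsection{Prescribed Priors}

The next result shows that both values allowed by Theorem~\ref{th:decisive} occur, and that they are hard to tell apart.

\begin{theorem}
In every sampling mode, it is NP-hard to decide whether $\MAPTD^{\alpha,\beta}(C,\pi)$ equals $2$ or $3$. This holds even if $(C,Z,\models)$ is as in Example~\ref{ex:labeled}, $\MAPTD^{\alpha,\beta}(C) = 2$, and $\pi$ takes only two values.
\end{theorem}

\begin{proof}
We reduce from Vertex Cover~\cite{K1972}. Let $(V,E)$ be a graph with $E \neq \eset$, and let $1 \le k \le |V|$. The domain $X$ is the disjoint union of $V$, $E$ and a padding set $Y$ of size $|V|+|E|+12$. Put $n = |X|$. Then $2^{|Y|-2} \ge 4n^2$, since $2^x \ge x^2$ for $x = n/2 = |Y|-6 \ge 4$.

A \emph{short sample} is a repetition-free sample of size $1$ or $2$. There are at most $4n^2$ of them. Let $S_0$ be the set of short samples consistent with some subset of $E \cup Y$. Let $S_1$ be the set of short samples outside $S_0$ that are consistent with some subset of $V \cup Y$. We identify a sample of size $1$ with its entry. The samples $(v,1)$ with $v \in V$ lie in $S_1$, and all other samples of size $1$ lie in $S_0$.

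The class $C$ contains the following \emph{light} concepts, each of prior weight $1$:
\begin{itemize}
\item[(a)] for each $A \in S_0$, a concept $c_A \seq E \cup Y$ with $c_A \models A$;
\item[(b)] for each $A \in S_1$ of size $2$, a concept $c_A \seq V \cup Y$ with $c_A \models A$;
\item[(c)] $|V|-k$ concepts $c$ with $V \seq c \seq V \cup Y$.
\end{itemize}
These are $|S_0|+|S_1|-k \le 4n^2$ concepts, and there are at least $2^{|Y|-2}$ candidates for each. So a greedy choice makes them pairwise distinct in polynomial time. In addition, for each edge $e = \{u,v\}$, the class contains the \emph{heavy} concept $h_e = \{u,v,e\}$ of prior weight $n^2$.

Given a $k$-set $U \seq V$ and an endpoint $v_e$ of each edge $e$, define a mapping $M$ as follows. It sends $c_A$ to $A$. It sends the concepts of type (c) bijectively to the samples $(v,1)$ with $v \in V \sm U$. It sends $h_e$ to the sample with entries $(v_e,1),(e,1)$, with which no other concept is consistent. Thus $M$ is a matching of order $2$. Since $|C| \ge |S_0| \ge \binom{n}{2} > 2n+1$, there is no matching of order $1$. By Theorem~\ref{th:decisive}, $\MAPTD^{\alpha,\beta}(C) = 2$ and $\MAPTD^{\alpha,\beta}(C,\pi) \in \{2,3\}$. Two claims complete the proof.
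\begin{description}
\item[Claim 1:] If there is a vertex cover of size at most $k$, then $\MAPTD^{\alpha,\beta}(C,\pi) = 2$.
\item[Proof of Claim 1:]
Let $U$ be a vertex cover of size exactly $k$, and choose $v_e \in U$ for every $e$. The restriction of $M$ to the light concepts is MLE-admissible, because its samples are non-empty, repetition-free and of size less than $m = n$. Theorem~\ref{th:teachers} provides likelihoods for the light concepts that satisfy (T1) and (T2) among these concepts. Let $q_{h_e}$ assign probability $1-\ve$ to $(v_e,1)$ and $\ve$ to $(e,1)$. Then (T1) still holds, and $h_e$ is the only concept with a positive score on $M(h_e)$. No light concept receives the sample $(v_e,1)$, and none is consistent with both $(v_e,1)$ and $(e,1)$. So the only sample of a light concept on which $h_e$ has a positive score is $(e,1)$, and that score is $n^2\ve$. For small $\ve>0$, the mapping $M$ is a teacher.
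\item[Claim 2:] If $\MAPTD^{\alpha,\beta}(C,\pi) = 2$, then there is a vertex cover of size at most $k$.
\item[Proof of Claim 2:]
Let $T$ be a teacher of order $2$ for a learner with prior $\pi$. The light concepts have equal weights, so the restriction of $T$ to them is MLE-admissible by Theorem~\ref{th:teachers}. Let $T'$ be this restriction, where in mode $(\ol{O},R)$ each sample $\{z,z\}$ is replaced by $\{z\}$. By admissibility, $T'$ is injective and its values are short samples. The $|S_0|$ concepts of type (a) are mapped into $S_0$, and hence onto $S_0$. The other $|S_1|-k$ light concepts must then be mapped into $S_1$. Therefore the set
\[
U = \{v \in V: (v,1) \mbox{ is not in the image of } T'\}
\]
has at most $k$ elements.

Consider an edge $e$. As $|Z_{h_e}| = n$, some $z \in Z_{h_e}$ has $q_{h_e}(z) \ge 1/n$. The score of $h_e$ is at least $1$ on the sample $z$ and, in mode $(\ol{O},R)$, also on $\{z,z\}$. A light concept never scores more than $1$, so $z$ is not in the image of $T'$. It follows that $z = (v,1)$ for some $v \in U$. Since $h_e \models z$, the vertex $v$ is an endpoint of $e$. Thus $U$ is a vertex cover. \qedhere
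\end{description}
\end{proof}

\paragraph{Open Problems and Future Work.}
For labeled examples with more than two labels, Theorem~\ref{th:decisive} needs the size condition~(\ref{eq:size}). Can it be dropped in all modes, as it can for two labels? What are the best size conditions for general observations in the two unordered modes? Finally, can the least order of a decisive mapping be computed in polynomial time?

\appendix

\section{Proof of Fact 1}

\begin{description}
\item[Fact 1:] If $1 \le k \le n \le 3k-2$, then $\binom{n}{k} \ge 2^{n-k}$.
\end{description}

\begin{proof}
Put $j = n-k$. The case $j=0$ is trivial, so let $1 \le j \le 2k-2$. The function $x \mapsto \ln(1+k/x)$ is convex for $x>0$, and the average of $1,\ldots,j$ is $(j+1)/2 \le k$. By Jensen's inequality,
\[
\binom{n}{k} = \prod_{i=1}^{j}\left(1+\frac{k}{i}\right) \ge \left(1+\frac{2k}{j+1}\right)^{j} \ge 2^j \enspace . \qedhere
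\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{FHT2022}
C.~Ferri, J.~Hern\'andez-Orallo, and J.~A. Telle.
Non-cheating teaching revisited: A new probabilistic machine teaching model.
In \emph{Proceedings of IJCAI}, pages 2973--2979, 2022.

\bibitem{GK1995}
S.~A. Goldman and M.~J. Kearns.
On the complexity of teaching.
\emph{Journal of Computer and System Sciences}, 50(1):20--31, 1995.

\bibitem{HKST2024}
B.~H{\aa}vardstun, J.~Kratochv\'{\i}l, J.~Sunde, and J.~A. Telle.
On a combinatorial problem arising in machine teaching.
arXiv:2402.04907, 2024.

\bibitem{K1972}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

\bibitem{KSZ2019}
D.~Kirkpatrick, H.~U. Simon, and S.~Zilles.
Optimal collusion-free teaching.
In \emph{Proceedings of ALT}, 2019.

\bibitem{MSSZ2022}
F.~Mansouri, H.~U. Simon, A.~Singla, and S.~Zilles.
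On batch teaching with sample complexity bounded by VCD.
In \emph{Advances in Neural Information Processing Systems 35}, 2022.

\bibitem{SM1991}
A.~Shinohara and S.~Miyano.
Teachability in computational learning.
\emph{New Generation Computing}, 8(4):337--347, 1991.

\bibitem{S2024}
H.~U. Simon.
Greedy matchings in bipartite graphs with ordered vertex sets.
arXiv:2402.06729, 2024.

\bibitem{ST2024}
H.~U. Simon and J.~A. Telle.
MAP- and MLE-based teaching.
\emph{Journal of Machine Learning Research}, 25(96):1--34, 2024. arXiv:2307.05252.

\bibitem{ST2025}
H.~U. Simon and J.~A. Telle.
The hierarchy of saturating matching numbers.
arXiv:2503.14061, 2025.

\bibitem{ZLHZ2011}
S.~Zilles, S.~Lange, R.~Holte, and M.~Zinkevich.
Models of cooperative teaching and learning.
\emph{Journal of Machine Learning Research}, 12:349--384, 2011.

\end{thebibliography}

\end{document}
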